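\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Cl}{{\mathcal{C}_l}}
\newcommand{\Fp}{{\mathcal{F}_\pi(p)}}
\newcommand{\ident}{\mathrm{id}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\DeclareMathOperator{\Enc}{Enc}
\DeclareMathOperator{\Dec}{Dec}
\DeclareMathOperator{\EC}{EC}
\DeclareMathOperator{\Loc}{Loc}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ad}{Ad}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}

\title{\textbf{Fault-tolerant Capacities from Unprotected Inner Codes}}
\author{Claude}
\date{Autonomous unpublished manuscript}

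\begin{document}
\maketitle

\begin{abstract}
The capacities of a quantum channel are defined with perfect encoders and decoders, whereas quantum hardware has noisy gates. Christandl and M\"uller-Hermes showed that little is lost by this idealization. For a finite-dimensional channel, rates within $\epsilon$ of the classical and of the quantum capacity remain achievable under i.i.d.\ Pauli gate noise, provided its strength is below a threshold depending on $\epsilon$ and the channel.

We give a short proof of these threshold theorems. A channel code of fixed length is run on bare qubits, and only an outer code of rate close to one is implemented fault-tolerantly. Given the threshold theorem for computation and the existence of good codes, the proof consists of one induction and one binomial expansion. It needs no effective channel, no coding theorem for correlated noise and no error exponents. Together with the known continuity of the capacities, it also shows that the threshold can be chosen to depend only on $\epsilon$ and the dimensions of the channel, which the original work left open. The thresholds we obtain are not explicit.
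\end{abstract}

\tableofcontents

\section{Introduction}

Since the work of Shannon~\cite{shannon}, the quality of a communication line has been measured by its capacity, the best rate at which it carries information with an error vanishing in the limit of many uses. A quantum channel $T$ has a classical capacity $C(T)$ and a quantum capacity $Q(T)$ (see~\cite{watrous}). Approaching either of them requires ever larger quantum circuits at both ends of the line. If each gate fails with a fixed probability, then such circuits almost certainly contain faults, and it has to be proved that the capacities keep their meaning.

\subsection{Communication with noisy gates}

Christandl and M\"uller-Hermes~\cite{CMH} defined fault-tolerant capacities $C_\Fp(T)$ and $Q_\Fp(T)$, for which the coding circuits are subject to i.i.d.\ Pauli noise $\Fp$ of strength $p$. Their main result is that these quantities converge to $C(T)$ and $Q(T)$ as $p\to0$. For classical-quantum channels (cq-channels) of a given output dimension they showed that the convergence is uniform, and they asked whether the same is true for quantum channels.

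\subsection{The difficulty and earlier solutions}

A computation can be protected by a concatenated code~\cite{AB,AGP}, but $T$ acts on physical qubits. The data must therefore leave the code before transmission and re-enter it afterwards. If this is done one level at a time, then it fails with probability $O(p)$ for any number of levels~\cite{aliferis,mazurek,CMH}. When it does fail, the result may depend on the syndrome of the code block, and the syndromes of different blocks may be entangled.

In~\cite{CMH} the syndromes are tracked through the circuit, and the noisy protocol is approximated by a noiseless protocol for an effective channel with a correlated environment. A coding theorem for that channel is then derived from a postselection inequality, explicit error exponents for random codes, and continuity bounds for entropies. Classical-quantum channels are treated separately by codes for compound channels.

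Later work also passes through effective channels. Entanglement-assisted communication is treated in this way in~\cite{BCM}. Christandl, Fawzi and Goswami~\cite{CFG} describe the effective noise at the inputs and outputs of arbitrary circuits under general gate noise, and they apply this to codes of linear distance. Belzig and Yamasaki~\cite{BY} build interfaces as gadgets at each level of a concatenated Hamming code. This limits the correlations and gives a simpler analysis and better rates in the entanglement-assisted case.

\subsection{Our method and results}

We never identify an effective channel. Instead, we argue as follows:
\begin{enumerate}
\item We fix one code for $T$ with rate close to the capacity and small error. Its circuits have constant size, so for small $p$ they need no protection.
\item We wrap this inner code in decoding and encoding steps, one pair for each level of concatenation. The quality of the result is recorded in a single random number, its \emph{defect}. An additional level does not increase the defect unless one of its two steps fails (Lemma~\ref{lem:link}).
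\item We run $m$ copies inside a fault-tolerantly implemented outer code correcting $\alpha m$ errors. However the copies are correlated, the error is at most a sum of products of more than $\alpha m$ defects (Lemma~\ref{lem:small}). The defects depend on disjoint sets of locations, so the expectation of each product factorizes.
\end{enumerate}
This proves the following statements (Theorems~\ref{thm:main} and~\ref{thm:cq}):
\begin{itemize}
\item Given $\epsilon>0$ and $d_1,d_2\in\N$, there is a $p(\epsilon,d_1,d_2)>0$ such that
\[
C_\Fp(T)\geq C(T)-\epsilon\quad\text{and}\quad Q_\Fp(T)\geq Q(T)-\epsilon
\]
whenever $T:\M_{d_1}\to\M_{d_2}$ is a quantum channel and $0\leq p\leq p(\epsilon,d_1,d_2)$.
\item Given $\epsilon>0$ and $d\geq 2$, there is a $p(\epsilon,d)>0$ such that $C_\Fp(T)\geq C(T)-\epsilon$ whenever $T:\mathcal{A}\to\M_d$ is a cq-channel on a finite alphabet and $0\leq p\leq p(\epsilon,d)$.
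\end{itemize}
These contain the threshold theorems of~\cite{CMH}, and the first answers the question about uniformity. We do not recover the explicit lower bounds in terms of $p$ that are also given in~\cite{CMH}.

Several of the ingredients are old. Combining a short inner code with an outer code of high rate is Forney's idea~\cite{forney}. Keyl and Werner~\cite{KeylWerner} showed that a quantum code correcting a few arbitrary errors also corrects many small ones, and they deduced the lower semicontinuity of $Q$ by concatenation. Lemma~\ref{lem:small} extends their expansion to inputs with correlated environments, and Theorem~\ref{thm:lower} is a fault-tolerant counterpart of their Theorem~8.2. Ye, Bergh and Datta~\cite{YBD} recently used concatenation, with noiseless circuits, for almost-i.i.d.\ channels deviating in a sublinear number of positions. The level-by-level circuits are those of~\cite{aliferis,mazurek,CMH}, and good codes already appear in~\cite{CMH} for channels of the form $(1-q)\ident+qT$ with small $q$. Our contribution is to treat the bare inner code and both interfaces as one object, and to observe that its defect is all the outer code needs to know.

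The remaining sections are arranged as follows:
\begin{itemize}
\item Section~\ref{sec:prelim} fixes the model and states the results we import.
\item Section~\ref{sec:techniques} proves the two lemmas.
\item Section~\ref{sec:capacities} derives the threshold theorems.
\item Section~\ref{sec:conclusion} lists some open problems.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\M_d$ for the complex $d\times d$ matrices, $\Ad_V(Y)=VYV^\dagger$, and $h_2$ for the binary entropy. The diamond norm $\|\cdot\|_\diamond$ is submultiplicative under composition, multiplicative under tensor products, and equal to $1$ on quantum channels~\cite{watrous}.

To treat both capacities at once we fix a symbol $X\in\{C,Q\}$ and a channel $J:\M_2\to\M_2$. For $X=Q$ it is the identity, and for $X=C$ it is complete dephasing in the computational basis. When a map on one qubit or one code block is applied to each of several, we often omit the tensor power.

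\subsection{Circuits and gate noise}\label{sec:circuits}

We use the model of~\cite{CMH}. Circuits consist of identity, Pauli, Hadamard, $\pi/8$ and CNOT gates, of preparations and measurements in the computational basis, and of traces. A classical input selects the basis states that are prepared. The operations in a circuit $\Gamma$ form its set of locations $\Loc(\Gamma)$. Resting qubits undergo identity gates, so that every output qubit comes from some location.

Under the noise model $\Fp$ each qubit involved in each location independently suffers $\sigma_x$, $\sigma_y$ or $\sigma_z$, with probability $p/3$ each. The error acts before measurements and traces, and after all other operations. Thus locations are faulty independently, each with probability at most $2p$. We write $[\Gamma]_F$ for the channel realized under a fault pattern $F$, and $[\Gamma]_\Fp=\Ex\,[\Gamma]_F$. A use of the communication channel is not a location.

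We need two standard facts~\cite{NC}. First, circuits are dense among the channels between systems of qubits. Second, Clifford unitaries and Toffoli gates have exact circuits. Hence so do all Boolean functions, as well as the encoding isometry and the syndrome decoder of any stabilizer code.

\subsection{The threshold theorem for computation}

Let $\Cl$ be the $l$-fold concatenation of the $7$-qubit Steane code. Aliferis, Gottesman and Preskill~\cite{AGP} construct an error correction circuit $\EC$ for $\mathcal{C}_1$ and a gadget for each elementary operation.\footnote{As in~\cite{AGP,CMH}, measurement outcomes inside these circuits are processed without noise and may select later gates. Such a gate is counted once for each alternative. A fault pattern covers all alternatives, and the alternatives share their final error corrections. We use no other noiseless processing.} The implementation $\Gamma_{\mathcal{C}_1}$ of a circuit $\Gamma$ replaces each location by its gadget, followed by $\EC$ on each output block. Doing this $l$ times gives $\Gamma_\Cl$, with $\Gamma_{\mathcal{C}_0}=\Gamma$.

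Let $D_1:\M_2^{\otimes 7}\to\M_2$ be the ideal decoder, which measures the syndrome, corrects the error and returns the logical qubit. Let $D_0=\ident_2$, let $L_0$ be the empty circuit, and set
\[
D_{l+1}=D_1\circ D_l^{\otimes 7},\qquad L_{l+1}=\EC_\Cl\circ L_l^{\otimes 7}.
\]
The channel $D_l$ is only a tool of the analysis and is never noisy. The circuit $L_l$ performs the error corrections of levels $1,\ldots,l$ on one block. We will use repeatedly that
\begin{equation}\label{eq:ends}
\text{every implementation $\Gamma_\Cl$ ends with $L_l$ on each output block.}
\end{equation}
Indeed, if this holds for $l$, then $(\EC\circ\,\Gamma')_\Cl$ ends with $L_{l+1}$ for any circuit $\Gamma'$, and each output block of $\Gamma_{\mathcal{C}_{l+1}}=(\Gamma_{\mathcal{C}_1})_\Cl$ arises in this way.

\begin{defn}[Correct implementations]
Let $F$ be a fault pattern on $\Gamma_\Cl\circ L_l$, with one copy of $L_l$ on each input block. We call $\Gamma_\Cl$ \emph{correct} under $F$ if
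\begin{equation}\label{eq:correct}
D_l\circ[\Gamma_\Cl\circ L_l]_F=\Gamma\circ D_l\circ[L_l]_F .
\end{equation}
Here $D_l$ and $L_l$ are absent on classical inputs and outputs.
\end{defn}

For an elementary operation $G$, the circuit $G_\Cl\circ L_l$ is the level-$l$ extended rectangle of~\cite{AGP}, including the lower-level error corrections that open it. The following theorem combines Lemma~2 of~\cite{AGP} with their result that good extended rectangles are correct (Sections~3.2 and~5 there). It is the only result on fault tolerance that we use.

\begin{thm}[Aliferis, Gottesman, Preskill~\cite{AGP}]\label{thm:AGP}
There is a $q_0\in(0,1]$ with the following property. If locations are faulty independently with probability at most $q\leq q_0$, then for every elementary operation $G$ and every $l\geq0$ the probability that $G_\Cl$ is not correct is at most $q_0(q/q_0)^{2^l}$.
\end{thm}

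If the implementations of all locations of $\Gamma$ are correct, then so is $\Gamma_\Cl$, because \eqref{eq:ends} and \eqref{eq:correct} let us move $D_l$ from the outputs to the inputs one location at a time. Put $p_0=q_0/4$ and take $q=2p$. Since $2^l-1\geq l$, the union bound gives
\begin{equation}\label{eq:prob}
\mathrm{P}\big(\Gamma_\Cl\text{ is not correct}\big)\leq 2^{1-l}p\,|\Loc(\Gamma)|\qquad\text{under $\Fp$ for $p\leq p_0$.}
\end{equation}

\subsection{Capacities and inner codes}\label{sec:inner}

As in~\cite{CMH}, channels are embedded into systems of qubits, which does not change their capacities. So let $T:\M_2^{\otimes j_1}\to\M_2^{\otimes j_2}$. The capacity $C(T)$ is the supremum of the rates at which bits can be sent over $T^{\otimes k}$ with average error probability tending to $0$ as $k\to\infty$. The capacity $Q(T)$ is the supremum of the rates at which qubits can be sent with minimum fidelity tending to $1$ or, equivalently~\cite{KW}, with diamond distance to the identity tending to $0$. Both are at most $j_1$.

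\begin{defn}[Links]
An \emph{$(a,k)$-link} over $T$ is a composition
\[
W=W^{\mathrm{out}}\circ T^{\otimes k}\circ W^{\mathrm{in}}:\M_2^{\otimes a}\to\M_2^{\otimes a}
\]
with circuits $W^{\mathrm{in}}$ and $W^{\mathrm{out}}$. Its locations are those of the two circuits.
\end{defn}

If $X(T)>0$, then for all $\delta,\eta>0$ there is an $(a,k)$-link $W$ over $T$ with
\begin{equation}\label{eq:inner}
a/k\geq X(T)-\delta\quad\text{and}\quad\|W-J^{\otimes a}\|_\diamond\leq\eta .
\end{equation}
For $X=Q$ this is the definition together with the density of circuits. For $X=C$ we first discard the worse half of the messages, so that the maximal error probability is small. We let the encoder measure its input and the decoder output a basis state. The diamond distance to $J^{\otimes a}$ is then at most twice the maximal error probability, and we again approximate by circuits.

\subsection{Outer codes}\label{sec:outer}

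Call $\alpha\in(0,1/4)$ \emph{admissible} if $r(\alpha):=1-2h_2(2\alpha)>0$. For such $\alpha$ and all large $m$ there are stabilizer codes of length $m$ that correct $\lfloor\alpha m\rfloor$ errors and have asymptotic rate at least $r(\alpha)$~\cite{CS}. The same holds for classical binary linear codes, by the Gilbert--Varshamov bound~\cite{MS}.

Take $a$ copies of such a code, quantum if $X=Q$ and classical if $X=C$, and call the $i$th qubits of all copies together the $i$th \emph{site}. We obtain numbers $n_m$ with $\liminf_m n_m/m\geq a\,r(\alpha)$, and circuits $E:\M_2^{\otimes n_m}\to(\M_2^{\otimes a})^{\otimes m}$ and $R:(\M_2^{\otimes a})^{\otimes m}\to\M_2^{\otimes n_m}$, such that $E$ is conjugation by an isometry and
\begin{equation}\label{eq:outer}
R\circ N\circ E=J^{\otimes n_m}\quad\text{for every channel $N$ acting on at most $\alpha m$ sites.}
\end{equation}
For $X=Q$ this holds because the Kraus operators of $N$ are linear combinations of Pauli operators that are correctable in every copy. For $X=C$ the isometry maps $\ket{x}$ to the basis state given by the codeword of $x$. The circuit $R$ computes the decoded message into fresh qubits and discards all other qubits. Then \eqref{eq:outer} holds because each Kraus operator of $N$ maps the codeword of $x$ into the span of the strings that are decoded to $x$.

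\section{Two techniques for fault-tolerant communication}\label{sec:techniques}

\subsection{Lifting a link to the concatenated code}

Let $\Dec$ be a circuit realizing the channel $D_1$. Let $\Enc$ be an encoding circuit for the Steane code followed by $\EC$, so that $D_1\circ\Enc=\ident_2$. Neither has to be fault-tolerant. Put $c=|\Loc(\Enc)|+|\Loc(\Dec)|$. Given an $(a,k)$-link $W$, we define
\[
W_0=W,\qquad W_{l+1}=(\Enc_\Cl)^{\otimes a}\circ W_l\circ(\Dec_\Cl)^{\otimes a}.
\]
Then $W_l$ acts on $a$ blocks of $\Cl$ and ends with $L_l$ on each of them. For every $l$ it consists of a circuit of the sender, the same $k$ uses of $T$, and a circuit of the receiver.

We compare what the ideal decoder sees after $W_l$ with what it would have seen just before.

\begin{defn}[Defect]\label{defn:defect}
For a fault pattern $F$ on $W_l\circ L_l$ consider the channels
\[
A^{(l)}=J\circ D_l\circ[L_l]_F\quad\text{and}\quad B^{(l)}=D_l\circ[W_l\circ L_l]_F
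\]
from $a$ blocks to $a$ qubits. The \emph{defect} of $W_l$ is the random variable $\xi^{(l)}=\|B^{(l)}-A^{(l)}\|_\diamond\in[0,2]$.
\end{defn}

\begin{lem}[Mean defect of a lifted link]\label{lem:link}
For every $(a,k)$-link $W$, every $l\geq0$ and every $p\leq p_0$ we have, under $\Fp$,
\[
\Ex\,\xi^{(l)}\leq\|W-J^{\otimes a}\|_\diamond+c_W\,p,\qquad\text{where }c_W:=4|\Loc(W)|+8ac .
\]
\end{lem}

\begin{proof}
We have $\xi^{(0)}=\|W-J^{\otimes a}\|_\diamond$ unless $W$ contains a fault. Hence $\Ex\,\xi^{(0)}\leq\|W-J^{\otimes a}\|_\diamond+4p|\Loc(W)|$.

To pass from $l$ to $l+1$, write
\[
W_{l+1}\circ L_{l+1}=\Enc_\Cl\circ\, W_l\circ\Theta\quad\text{with}\quad\Theta=\Dec_\Cl\circ\, L_{l+1}.
\]
By \eqref{eq:ends}, the circuits $L_{l+1}$ and $\Theta$ end with $L_l$ on every level-$l$ block, and so does $W_l$. Suppose that the $a$ copies of $\Enc_\Cl$ and of $\Dec_\Cl$ are correct. Then \eqref{eq:correct} gives
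\begin{align*}
B^{(l+1)}&=D_1\circ\Enc\circ\, D_l\circ[W_l\circ\Theta]_F=D_l\circ[W_l\circ\Theta]_F,\\
A^{(l+1)}&=J\circ\Dec\circ\, D_l^{\otimes 7}\circ[L_{l+1}]_F=J\circ D_l\circ[\Theta]_F .
\end{align*}
Writing $\Theta=L_l\circ\Theta'$, we obtain
\[
B^{(l+1)}-A^{(l+1)}=(B^{(l)}-A^{(l)})\circ[\Theta']_F,
\]
where $A^{(l)}$ and $B^{(l)}$ refer to the restriction of $F$ to $W_l\circ L_l$. Therefore $\xi^{(l+1)}\leq\xi^{(l)}$. By \eqref{eq:prob} our supposition fails with probability at most $2^{1-l}acp$, so $\Ex\,\xi^{(l+1)}\leq\Ex\,\xi^{(l)}+2^{2-l}acp$. These increments sum to at most $8acp$.
\end{proof}

\subsection{Correcting small defects on correlated inputs}

The inputs of different links will be correlated in a way we do not know. The next lemma, a variant of the argument of Keyl and Werner~\cite{KeylWerner}, shows that we do not need to know it.

\begin{lem}[Outer codes correct small defects]\label{lem:small}
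Let $E$ and $R$ be as in Section~\ref{sec:outer}, and let $A_i,B_i:\M_K\to\M_2^{\otimes a}$ be quantum channels for $i=1,\ldots,m$. If $\rho$ and $\psi$ are states, possibly mixed, with $(\bigotimes_iA_i)(\rho)=E(\psi)$, then
\[
\Big\|R\circ\Big(\bigotimes_iB_i\Big)(\rho)-J^{\otimes n_m}(\psi)\Big\|_1\leq\sum_{\substack{S\subseteq\{1,\ldots,m\}\\|S|>\alpha m}}\ \prod_{i\in S}\|B_i-A_i\|_\diamond .
\]
\end{lem}

\begin{proof}
For $U\subseteq\{1,\ldots,m\}$ let $\omega_U=R\circ(\bigotimes_{i\in U}B_i\otimes\bigotimes_{i\notin U}A_i)(\rho)$. We first show that
\begin{equation}\label{eq:few}
\omega_U=J^{\otimes n_m}(\psi)\quad\text{if }|U|\leq\alpha m.
\end{equation}
Choose Stinespring dilations $A_i=\Tr_{\mathrm{env}}\circ\Ad_{V_i}$. Some channel inverts $\Ad_{V_i}$ from the left, so $B_i=B_i'\circ\Ad_{V_i}$ for a channel $B'_i$. The state $(\bigotimes_i\Ad_{V_i})(\rho)$ has marginal $E(\psi)$, and hence it is supported on the code space tensored with the environments. It therefore equals $(E\otimes\ident)(\tau)$ for an extension $\tau$ of $\psi$. Since states span the matrix algebra, we can write $\tau=\sum_sY_s\otimes\sigma_s$ with states $\sigma_s$ of the environments and matrices $Y_s$ summing to $\psi$. Each map
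\[
N_s(Y)=\Big(\bigotimes_{i\in U}B'_i\otimes\bigotimes_{i\notin U}\Tr_{\mathrm{env}}\Big)(Y\otimes\sigma_s)
\]
is a channel acting only on the sites in $U$. By \eqref{eq:outer} we get $\omega_U=\sum_sR\circ N_s\circ E(Y_s)=J^{\otimes n_m}(\psi)$, which is \eqref{eq:few}.

Now insert $B_i=A_i+(B_i-A_i)$ and expand. This gives $R\circ(\bigotimes_iB_i)(\rho)=\sum_S\Delta_S$ with
\[
\Delta_S=R\circ\Big(\bigotimes_{i\in S}(B_i-A_i)\otimes\bigotimes_{i\notin S}A_i\Big)(\rho)=\sum_{U\subseteq S}(-1)^{|S\setminus U|}\omega_U .
\]
By the second expression and \eqref{eq:few}, we have $\Delta_\emptyset=J^{\otimes n_m}(\psi)$ and $\Delta_S=0$ for $0<|S|\leq\alpha m$. By the first expression, each remaining term satisfies $\|\Delta_S\|_1\leq\prod_{i\in S}\|B_i-A_i\|_\diamond$.
\end{proof}

\section{Threshold theorems for fault-tolerant capacities}\label{sec:capacities}

\subsection{Quantum channels}

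We recall the definitions of~\cite{CMH}. A scheme for quantum communication is tested between two encoded computations, whose size is limited by a prescribed function $s(n,\epsilon)\in\N$. In~\cite{CMH} this function comes from the Solovay--Kitaev theorem. Our proof works for every choice of it.

\begin{defn}[Fault-tolerant coding schemes and capacities~\cite{CMH}]\label{defn:FT}
An $(n,M,\epsilon)$ fault-tolerant coding scheme for $T$ under $\Fp$ is given by the following data.
\begin{itemize}
\item For classical communication: a circuit $\Gamma^E$ with $n$ input bits and a circuit $\Gamma^D$ with $n$ output bits, such that $[\Gamma^D\circ T^{\otimes M}\circ\Gamma^E]_\Fp$ has average error probability at most $\epsilon$.
\item For quantum communication: a code $\mathcal{C}$ for one qubit, a circuit $\Gamma^E$ with $n$ input blocks and a circuit $\Gamma^D$ with $n$ output blocks, such that
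\[
\big\|\Gamma^2\circ\Gamma^1(x)-[\Gamma^2_{\mathcal{C}}\circ\Gamma^D\circ T^{\otimes M}\circ\Gamma^E\circ\Gamma^1_{\mathcal{C}}]_\Fp(x)\big\|_1\leq\epsilon .
\]
This is required for all circuits $\Gamma^1$ from bits to $n$ qubits and $\Gamma^2$ from $n$ qubits to bits with at most $s(n,\epsilon)$ locations each, and for all inputs $x$.
\end{itemize}
The capacities $C_\Fp(T)$ and $Q_\Fp(T)$ are the suprema of $\liminf_{M\to\infty}n(M)/M$ over sequences of $(n(M),M,\epsilon_M)$ schemes of the respective kind with $\epsilon_M\to0$.
\end{defn}

A single sufficiently accurate link gives a lower bound on these capacities.

\begin{thm}[Lower bound from one link]\label{thm:lower}
Let $X\in\{C,Q\}$, let $\alpha$ be admissible, and let $W$ be an $(a,k)$-link over $T$. If $p\leq p_0$ and
\[
\|W-J^{\otimes a}\|_\diamond+c_W\,p\leq4^{-1/\alpha},
\]
then $X_\Fp(T)\geq r(\alpha)\,a/k$.
\end{thm}

Before proving this bound we deduce the main result from it.

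\begin{thm}[Uniform threshold theorem for quantum channels]\label{thm:main}
For every $\epsilon>0$ and all $d_1,d_2\in\N$ there is a $p(\epsilon,d_1,d_2)>0$ such that
\[
C_\Fp(T)\geq C(T)-\epsilon\quad\text{and}\quad Q_\Fp(T)\geq Q(T)-\epsilon
\]
for all quantum channels $T:\M_{d_1}\to\M_{d_2}$ and all $0\leq p\leq p(\epsilon,d_1,d_2)$.
\end{thm}

\begin{proof}
After embedding we have $d_i=2^{j_i}$, and we may treat each $X\in\{C,Q\}$ separately. Choose an admissible $\alpha$ with $(1-r(\alpha))j_1\leq\epsilon/3$, and put $\eta=4^{-1/\alpha}$. We claim that every channel $T$ has an open neighbourhood $\mathcal{U}_T$ and a number $p_T>0$ such that
\begin{equation}\label{eq:local}
X_\Fp(T')\geq X(T)-2\epsilon/3\quad\text{for all channels $T'\in\mathcal{U}_T$ and all $p\leq p_T$.}
\end{equation}
This is trivial if $X(T)=0$. Otherwise, \eqref{eq:inner} provides an $(a,k)$-link $W$ over $T$ with $a/k\geq X(T)-\epsilon/3$ and $\|W-J^{\otimes a}\|_\diamond\leq\eta/3$. If $\|T'-T\|_\diamond<\eta/(3k)$, then the same two circuits form a link over $T'$ at distance at most $2\eta/3$ from $J^{\otimes a}$. For $p\leq p_T:=\min\{p_0,\eta/(3c_W)\}$, Theorem~\ref{thm:lower} gives
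\[
X_\Fp(T')\geq r(\alpha)\big(X(T)-\epsilon/3\big)\geq X(T)-2\epsilon/3 .
\]
This proves \eqref{eq:local}. Its special case $T'=T$ is already the threshold theorem of~\cite{CMH} for quantum channels.

For uniformity we use that $C$ and $Q$ are continuous functions on the channels of fixed finite dimensions~\cite{LS}. Shrink $\mathcal{U}_T$ so that $X(T')\leq X(T)+\epsilon/3$ on it. The set of channels is compact, so finitely many of the sets $\mathcal{U}_T$ cover it, and the least of the corresponding numbers $p_T$ has the required property.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix a large $m$ and take $E$, $R$ and $n_m$ from Section~\ref{sec:outer}. For $X=Q$ let $\Gamma^1,\Gamma^2$ be any test circuits with at most $s(n_m,2^{1-m})$ locations each. For $X=C$ let $\Gamma^1$ prepare the $n_m$-bit message as a basis state, and let $\Gamma^2$ measure in the computational basis. Fix an input $x$ and put $\psi=\Gamma^1(x)$. In both cases, applying $J$ to every qubit leaves $\psi$ and $E(\psi)$ unchanged.

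For a level $l$ to be chosen below, consider the protocol
\[
\Pi=(\Gamma^2\circ R)_\Cl\circ W_l^{\otimes m}\circ(E\circ\Gamma^1)_\Cl .
\]
It uses $T$ exactly $km$ times, in parallel. The circuits $\Gamma^E$ and $\Gamma^D$ are the parts before and after these uses, where for $X=Q$ we take $\mathcal{C}=\Cl$ and leave out the test circuits.

Let $F$ be a fault pattern on $\Pi$. By \eqref{eq:ends}, each copy of $W_l$ is directly preceded by its own copies of $L_l$. Let $\rho$ be the state of all $am$ blocks just before these error corrections. Let $A_i$, $B_i$ and $\xi_i$ be the two channels and the defect of the $i$th copy of $W_l$, as in Definition~\ref{defn:defect}. The variables $\xi_1,\ldots,\xi_m$ depend on the faults in disjoint sets of locations, so they are independent. By Lemma~\ref{lem:link} they satisfy $\Ex\,\xi_i\leq4^{-1/\alpha}$.

Let $\mathcal{B}$ be the event that $(E\circ\Gamma^1)_\Cl$ or $(\Gamma^2\circ R)_\Cl$ is not correct. Outside $\mathcal{B}$, applying \eqref{eq:correct} to these two circuits gives
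\[
\Big(\bigotimes_iA_i\Big)(\rho)=E(\psi)\quad\text{and}\quad[\Pi]_F(x)=\Gamma^2\circ R\circ\Big(\bigotimes_iB_i\Big)(\rho).
\]
By Lemma~\ref{lem:small}, the following inequality therefore holds for \emph{every} fault pattern:
\begin{equation}\label{eq:pointwise}
\big\|[\Pi]_F(x)-\Gamma^2(\psi)\big\|_1\leq2\cdot\mathbf{1}_{\mathcal{B}}+\sum_{|S|>\alpha m}\ \prod_{i\in S}\xi_i .
\end{equation}
Let $\Lambda$ bound the total number of locations of $\Gamma^1$, $E$, $R$ and $\Gamma^2$. It can be chosen independently of $l$, $x$ and the test circuits. Taking expectations in \eqref{eq:pointwise} and using \eqref{eq:prob}, we find
\[
\big\|[\Pi]_\Fp(x)-\Gamma^2\circ\Gamma^1(x)\big\|_1\leq2^{2-l}p\Lambda+2^m\big(4^{-1/\alpha}\big)^{\alpha m}=2^{2-l}p\Lambda+2^{-m}.
\]
Choose $l$ so that the right-hand side is at most $2^{1-m}$. We then have an $(n_m,km,2^{1-m})$ fault-tolerant coding scheme. For a general number $M$ of channel uses, take $m=\lfloor M/k\rfloor$ and ignore the remaining uses. The resulting rate is $\liminf_m n_m/(km)\geq r(\alpha)\,a/k$.
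\end{proof}

Note that $\mathcal{B}$ and the defects depend on shared error corrections, and that $\rho$ may be arbitrarily entangled. These are the two obstacles that the proof in~\cite{CMH} has to overcome. The first is harmless here because we never condition on the complement of $\mathcal{B}$. The second is harmless because $\rho$ does not appear on the right-hand side of \eqref{eq:pointwise}.

\subsection{Classical-quantum channels}

For a cq-channel $T:\mathcal{A}\to\M_d$, the capacity $C_\Fp(T)$ is defined as in Definition~\ref{defn:FT}, except that the encoder is a map from messages to words in $\mathcal{A}^M$~\cite{CMH}. This case reduces to the previous one.

\begin{thm}[Uniform threshold theorem for cq-channels]\label{thm:cq}
For every $\epsilon>0$ and $d\geq2$ there is a $p(\epsilon,d)>0$ such that $C_\Fp(T)\geq C(T)-\epsilon$ for all finite alphabets $\mathcal{A}$, all cq-channels $T:\mathcal{A}\to\M_d$ and all $0\leq p\leq p(\epsilon,d)$.
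\end{thm}

\begin{proof}
After embedding, $d$ is a power of two. We first recall the standard fact that $d^2$ letters suffice. By the Holevo--Schumacher--Westmoreland theorem~\cite{holevo,SW},
\[
C(T)=\max_q\Big[H\Big(\sum_xq_xT(x)\Big)-\sum_xq_xH\big(T(x)\big)\Big],
\]
where $H$ is the von Neumann entropy and $q$ ranges over probability distributions on $\mathcal{A}$. Let $\sigma$ be the average output of a maximizer. The conditions $q\geq0$ and $\sum_xq_xT(x)=\sigma$ involve $d^2$ real linear equations. They define a polytope of distributions on which the bracket is affine. So the maximum is attained at a vertex, and a vertex has at most $d^2$ nonzero entries.

List the corresponding letters as $x_1,\ldots,x_{d^2}$, with repetitions if necessary, and define $T':\M_{d^2}\to\M_d$ by
\[
T'(Y)=\sum_{y=1}^{d^2}\bra{y}Y\ket{y}\,T(x_y).
\]
Then $C(T')\geq C(T)$. In a fault-tolerant scheme for $T'$, the noisy encoder and the measurements in $T'$ turn each message into a random word in $\mathcal{A}^M$, independently of the faults of the receiver. Choosing the best word for each message gives a scheme for $T$ with no larger error. Hence, for $p\leq p(\epsilon,d^2,d)$, Theorem~\ref{thm:main} yields
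\[
C_\Fp(T)\geq C_\Fp(T')\geq C(T')-\epsilon\geq C(T)-\epsilon .\qedhere
\]
\end{proof}

\section{Conclusion and open questions}\label{sec:conclusion}

We derived the threshold theorems for fault-tolerant capacities under i.i.d.\ Pauli gate noise from the threshold theorem for computation and the existence of good codes. For a fixed quantum channel the argument uses only the operational definition of the capacities. Continuity of the capacities enters only to make the threshold uniform, and a capacity formula enters only to bound the alphabet of a cq-channel.

The price of this simplicity is quantitative. Our threshold is governed by the size of an inner code with rate close to the capacity, and the uniform threshold comes from compactness. It would be interesting to have an explicit bound on $Q(T)-Q_\Fp(T)$ that depends only on $p$ and the dimensions and vanishes as $p\to0$. Our proof also averages over fault patterns, and we have not addressed whether it can be adapted to the coherent gate noise studied in~\cite{CFG}.

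\end{document}
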